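\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\delud}{d_{\mathrm{eluder}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of Second Order Bounds\\ for Contextual Bandits with Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
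Consider a contextual bandit whose mean reward lies in a finite class $\F$ of eluder dimension $d$, and whose noise variances $\sigma_t^2$ are unknown and change over time. Pacchiano, and independently Jia, Qian, Rakhlin and Wei, showed that regret $\widetilde{\O}(d\sqrt{\Lambda\log|\F|}+d\log|\F|)$ is achievable, where $\Lambda=\sum_{t\le T}\sigma_t^2$. We give a short proof of this theorem. Our algorithm discards a function once a bet on the sign of its errors has earned enough money. It fits no regression and estimates no variance, and the only probabilistic tool in the analysis is Ville's inequality. The bound holds at all horizons simultaneously, with the same logarithmic factors as Pacchiano's. We then show that a different bet improves the leading term to $\widetilde{\O}(\sqrt{d\Lambda\log|\F|})$, which matches the known lower bound in its dependence on $d$ and $\Lambda$.
\end{abstract}

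\section{Introduction}

Contextual bandits model repeated decisions made with side information, such as choosing a treatment for a patient or an article for a reader. The learner sees a context, picks an action, and observes a noisy reward for that action alone. When the mean reward belongs to a known class $\F$ of eluder dimension $d$, optimism combined with least squares has regret $\widetilde{\O}(\sqrt{dT\log|\F|})$ after $T$ rounds~\cite{russo}. This guarantee ignores the fact that nearly noiseless rewards are very informative. A \emph{second order} bound accounts for it by replacing $T$ with the total noise variance $\Lambda$.

For linear rewards and unknown variances, such a bound is attained by the SAVE algorithm of Zhao et al.~\cite{zhao}, which sorts observations into layers by their uncertainty. For general classes, Wang et al.~\cite{wang} obtained one by modeling the entire reward distribution. Pacchiano~\cite{pacchiano} and Jia et al.~\cite{jia} showed that a model of the mean is enough, with regret $\widetilde{\O}(d\sqrt{\Lambda\log|\F|}+d\log|\F|)$. Ye et al.~\cite{ye} treat heavy tails by combining layers with robust estimates of the loss and of the variance. The lower bound in~\cite{jia} is $\Omega(\sqrt{d\Lambda}+d)$, valid when this quantity is at most $\sqrt{|\A|T}$ for the action set $\A$. Both~\cite{pacchiano} and~\cite{jia} leave the gap of $\sqrt d$ open.

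The algorithms of~\cite{zhao,pacchiano,jia,ye} center their confidence sets at regression estimates, and the right radius depends on the unknown variances. Much of the work goes into computing that radius from data. The proof in~\cite{pacchiano} uses Freedman-type inequalities, a bound for filtered least squares (Lemma~5.1 there), a two-sided variance estimate (Lemma~5.2), a second least squares bound in terms of that estimate (Proposition~5.7), an induction over nested events (Lemma~5.8), and finally an eluder count (Lemma~5.9).

Confidence sets built by betting adapt to the variance without an explicit radius~\cite{waudby,orabona}. The closest work to ours in technique is that of Li and Jun~\cite{li}. For i.i.d.\ regression, they bet against each function in the direction of every other one, prove a second order bound on the absolute error, and suggest that their estimator could be useful in bandits. The bet in our Section~\ref{sec:sign} is the fully clipped limit of theirs, and Lemma~\ref{lem:sign} is a sequential counterpart of their result. Comparing two candidates through the sign of their difference goes back to minimum distance density estimation~\cite{yatracos,devroye}.

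\paragraph{Contributions.} In Section~\ref{sec:sign} we prove the main theorem of~\cite{pacchiano} (Theorem~2.1 there) with the explicit rate of its detailed version (Theorem~5.10 there). The theorem asserts that a suitable algorithm exists, and we exhibit a different algorithm from the original. We keep optimism, the dyadic grouping of rounds from~\cite{pacchiano}, and the counting argument of~\cite{russo}. All the other steps listed above are replaced by one lemma, proved from Ville's inequality and the bound $1/(1+x)\le 1-x+2x^2$. Section~\ref{sec:sqrt}, which is not needed for that proof, closes the gap of $\sqrt d$. To our knowledge this improvement is new. Every result we use is proved in the paper.

\section{Problem Definition}\label{sec:problem}

In round $t$ the learner sees $x_t\in\X$, chooses $a_t\in\A$ and receives $r_t$. Write $z_t=(x_t,a_t)$. Let $\HH_t$ be the $\sigma$-algebra of everything that happens before $r_t$ is revealed, including $z_t$, and let $\EE_t=\EE[\,\cdot\mid\HH_t]$. Contexts and noise distributions may be chosen adaptively, and the noise distribution may depend on $a_t$.

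\begin{assumption}[Realizability]\label{ass:real}
The learner knows a finite class $\F$ of real functions on $\X\times\A$. For some $f_\star\in\F$, we have $r_t=f_\star(z_t)+\xi_t$ with $\EE_t[\xi_t]=0$ in every round.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bound}
The learner knows $B>0$ such that $|\xi_t|\le B$ and $|f(z)-f'(z)|\le B$ for all $t$, $z$ and $f,f'\in\F$.
\end{assumption}

The variances $\sigma_t^2=\EE_t[\xi_t^2]$ are never observed. As usual we take maxima over actions to be attained, and define
\[
\regret(T)=\sum_{t=1}^T\Big(\max_{a\in\A}f_\star(x_t,a)-f_\star(z_t)\Big).
\]

\begin{definition}[Eluder dimension~\cite{russo}]
A point $z$ is $\epsilon$-independent of a list $y_1,\dots,y_k$ if some $f,f'\in\F$ satisfy $\sum_{j}(f(y_j)-f'(y_j))^2\le\epsilon^2$ and $f(z)-f'(z)>\epsilon$. The dimension $\delud(\F,\epsilon)$ is the greatest length of a list in which, for some common $\epsilon'\ge\epsilon$, each point is $\epsilon'$-independent of those before it.
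\end{definition}

For a horizon $T\ge2$ we abbreviate\footnote{The conventions $T\ge2$ and $d\ge1$ are implicit in~\cite{pacchiano}, whose bound would otherwise be zero.}
\[
d=\max\{1,\delud(\F,B/T)\},\qquad \Lambda=\sum_{t=1}^T\sigma_t^2,\qquad q=\lfloor\log_2T\rfloor,\qquad L=\log(4T|\F|/\delta).
\]
Our goal is the following statement, in which $\O(\cdot)$ hides only a universal constant.

\begin{theorem}[Main theorem of~\cite{pacchiano}]\label{thm:main}
Let $\delta\in(0,1)$. Under Assumptions~\ref{ass:real} and~\ref{ass:bound} there is an algorithm, given only $\F$, $B$ and $\delta$, such that with probability at least $1-\delta$, for all $T\ge2$,
\[
\regret(T)\le\O\Big(d\sqrt{\Lambda\log(T)\log(T|\F|/\delta)}+Bd\log(T)\log(T|\F|/\delta)\Big).
\]
\end{theorem}

Dividing rewards and functions by $B$ reduces the problem to $B=1$ and leaves $d$ unchanged. We therefore take $B=1$ in all algorithms, lemmas and proofs, and restore $B$ in the theorems. In particular $|f(z_t)-r_t|\le2$ for every $f\in\F$, and $\Lambda\le T$.

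\section{Optimistic Sign Betting}\label{sec:sign}

We maintain candidate sets $\F=\G_1\supseteq\G_2\supseteq\cdots$ and play optimistically:
\begin{equation}\label{eq:optimism}
a_t\in\argmax_{a\in\A}\max_{f\in\G_t}f(x_t,a).
\end{equation}
The \emph{width} of round $t$ is $\omega_t=\max_{f,f'\in\G_t}(f(z_t)-f'(z_t))\in[0,1]$. If $\G_t$ is empty, we play arbitrarily and set $\omega_t=0$. For $i\ge1$ put $\tau_i=2^{-i}$, and call
\[
I_i(t)=\{s\le t:\ \tau_i<\omega_s\le2\tau_i\}
\]
the rounds of \emph{level} $i$ up to time $t$. The level of a round is known before its reward.

Given $T$, let $W_i=2\tau_i|I_i(T)|$ and $\Lambda_i=\sum_{t\in I_i(T)}\sigma_t^2$. The levels are disjoint, so $\sum_i\Lambda_i\le\Lambda$. Suppose $f_\star\in\G_t$ for all $t$. Then~\eqref{eq:optimism} gives $\max_af_\star(x_t,a)\le\max_{f\in\G_t}f(z_t)\le f_\star(z_t)+\omega_t$. Rounds outside levels $1,\dots,q$ have $\omega_t\le\tau_q<2/T$, and hence
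\begin{equation}\label{eq:levels}
\regret(T)\le2+\sum_{i=1}^qW_i.
\end{equation}

It remains to say when a candidate $f$ is discarded. Each rival $g\in\F$ bets that the reward will fall on its own side of the prediction of $f$. Starting from one unit and betting at rate $1/n$ on the rounds of level $i$, it accumulates the capital
\[
K_t^{i,n}(f,g)=\prod_{s\in I_i(t)}\Big(1+\frac1n\,\sgn\big(g(z_s)-f(z_s)\big)\,\big(r_s-f(z_s)\big)\Big).
\]
Here $\sgn(0)=0$ and $n\ge4$ is an integer, so every factor lies in $[1/2,3/2]$.

\begin{algorithm}[H]
\caption{Optimistic Sign Betting}\label{alg:sign}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\F$ and $\delta$. Set $\G_1=\F$ and $M_{i,n}=2^in^2|\F|/\delta$.
\FOR{$t=1,2,\dots$}
\STATE Observe $x_t$, play $a_t$ according to~\eqref{eq:optimism}, and observe $r_t$.
\STATE $\G_{t+1}=\{f\in\G_t:\ K_t^{i,n}(f,g)<M_{i,n}\text{ for all }g\in\F,\ i\ge1,\ n\ge4\}$.
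\ENDFOR
\end{algorithmic}
\end{algorithm}

Each update is a finite check. Only levels already visited matter, and no test with $n\ge t$ can fail because $K_t^{i,n}\le e^{2t/n}$.

Every bet against $f_\star$ is fair, so $f_\star$ is unlikely to be discarded. On the other hand, $f_\star$ is itself one of the rivals, and its expected return against $f$ in round $s$ is $|f(z_s)-f_\star(z_s)|/n$. A surviving candidate must therefore have small total absolute error.

\begin{lemma}[Confidence sets]\label{lem:sign}
With probability at least $1-\delta$, Algorithm~\ref{alg:sign} never discards $f_\star$, and for all $t\ge0$, $f\in\G_{t+1}$, $i\ge1$ and $n\ge4$,
\[
\sum_{s\in I_i(t)}|f(z_s)-f_\star(z_s)|\le4n\log M_{i,n}+\frac4n\sum_{s\in I_i(t)}\sigma_s^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:sign}. The true variances appear in the conclusion, although the algorithm never uses them. Since the lemma holds for all $n$ at once, we may choose $n$ in hindsight.

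To pass from past errors to widths we use the pigeonhole argument of Russo and Van Roy~\cite[Proposition~3]{russo}; see~\cite{liu} for an $\ell_1$ version. The short proof is in Appendix~\ref{app:eluder}. This section needs only $p=1$.

\begin{lemma}[Counting]\label{lem:count}
Let $p\in\{1,2\}$, $\tau>0$, $\beta\ge0$, and let $S$ be a finite set of rounds. Suppose that for each $t\in S$ there are $f,f'\in\F$ with
\[
f(z_t)-f'(z_t)>\tau\qquad\text{and}\qquad\sum_{s\in S,\ s<t}|f(z_s)-f'(z_s)|^p\le\beta.
\]
Then $|S|\le\delud(\F,\tau)\,(1+\beta/\tau^p)$.
\end{lemma}

These two lemmas give Theorem~\ref{thm:main} with explicit constants.

\begin{theorem}\label{thm:sign}
With probability at least $1-\delta$, for all $T\ge2$, Algorithm~\ref{alg:sign} satisfies
\[
\regret(T)\le64\,d\sqrt{\Lambda qL}+200\,BdqL.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:sign}, fix $T$, and take $n=4+\lfloor\sqrt{\Lambda/(qL)}\rfloor\le4T$. For $i\le q$ we have $2^i\le T$, so $\log M_{i,n}\le3L$ and $\delud(\F,\tau_i)\le d$.

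For each $t\in I_i(T)$ there are $f,f'\in\G_t$ with $f(z_t)-f'(z_t)>\tau_i$. By Lemma~\ref{lem:sign} and the triangle inequality,
\[
\sum_{s\in I_i(t-1)}|f(z_s)-f'(z_s)|\le24nL+8\Lambda_i/n.
\]
Lemma~\ref{lem:count} with $S=I_i(T)$ and $p=1$ now gives $W_i\le2d\,(\tau_i+24nL+8\Lambda_i/n)$. By~\eqref{eq:levels},
\[
\regret(T)\le2+2d+48\,dqLn+16\,d\Lambda/n.
\]
The claim follows from $\sqrt{\Lambda/(qL)}\le n\le4+\sqrt{\Lambda/(qL)}$ and $2+2d\le4dqL$.
\end{proof}

The algorithm uses levels only to save a factor of $\sqrt{\log T}$. If each capital is instead a product over all rounds, the same proof applies with $\Lambda$ in place of each $\Lambda_i$. The choice $n=4+\lfloor\sqrt{\Lambda/L}\rfloor$ then gives regret $\O(dq\sqrt{\Lambda L}+dqL)$, for an algorithm that never computes a width.

\section{Square Root Dependence on the Eluder Dimension}\label{sec:sqrt}

In Section~\ref{sec:sign} every pair of candidates may pay for all the variance on a level. To pay less, we replace the rivals by one forecast, a weighted average of the survivors. Noise then costs us only in proportion to the variance of their predictions under these weights. This is the mechanism behind the second order bounds of Cesa-Bianchi, Mansour and Stoltz~\cite{cesa}. We center the confidence sets at the forecasts, as in the online-to-confidence-set conversion of Abbasi-Yadkori, P\'al and Szepesv\'ari~\cite{abbasi}.

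Algorithm~\ref{alg:forecast} runs one forecaster for every triple of integers $\theta=(i,n,D)$ with $i\ge1$, $n\ge8$ and $D\ge1$. The index $D$ is a guess for $d$. The quantities $K_t,m_t,v_t,w_t,X_t,\beta_t$ depend on $\theta$, which we omit from the notation.

\begin{algorithm}[H]
\caption{Optimistic Forecast Betting}\label{alg:forecast}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\F$ and $\delta$. Set $\G_1=\F$. For each $\theta$ set $K_0\equiv1$ and $M_\theta=2^in^2D^2|\F|/\delta$.
\FOR{$t=1,2,\dots$}
\STATE Observe $x_t$, play $a_t$ according to~\eqref{eq:optimism}, and observe $r_t$. Let $\rho_t=\max_{f\in\G_t}|f(z_t)-r_t|$.
\FOR{each $\theta=(i,n,D)$ such that round $t$ has level $i$}
\STATE Let $m_t$ and $v_t$ be the mean and variance of $f(z_t)$ when $f\in\G_t$ is drawn with probability proportional to $1/K_{t-1}(f)$.
\STATE For $f\in\G_t$ set $K_t(f)=K_{t-1}(f)(1+X_t(f))$, where
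\[
X_t(f)=w_t\big[(f(z_t)-r_t)^2-(m_t-r_t)^2\big],\qquad w_t=\frac1{n\max\{2\tau_i,\sqrt{Dv_t}\}}.
\]
\ENDFOR
\STATE Leave all other capitals unchanged. Let $\G_{t+1}$ consist of the $f\in\G_t$ that satisfy, for every $\theta$,
\begin{equation}\label{eq:test}
\sum_{s\in I_i(t)}w_s\big[(f(z_s)-m_s)^2+v_s\big]\le\beta_t:=\log M_\theta+\frac8{n^2D}\sum_{s\in I_i(t)}\rho_s^2.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The left side of~\eqref{eq:test} is at most $t$, so only finitely many triples matter in any round. We make no claim of computational efficiency.

\begin{lemma}\label{lem:forecast}
With probability at least $1-\delta$, Algorithm~\ref{alg:forecast} never discards $f_\star$, and for all $T\ge2$ and $i\le q$,
\[
\sum_{t\in I_i(T)}\rho_t^2\le2W_i+4\Lambda_i+2L.
\]
\end{lemma}

The proof is in Appendix~\ref{app:forecast}. The gain comes from the factor $1/D$ in~\eqref{eq:test}, which we obtain by reducing the weight of rounds where $v_t$ is large. Those rounds need no eluder argument, because the term $v_s$ in~\eqref{eq:test} bounds their number directly.

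\begin{theorem}\label{thm:sqrt}
With probability at least $1-\delta$, for all $T\ge2$, Algorithm~\ref{alg:forecast} satisfies
\[
\regret(T)\le\O\Big(\sqrt{dL\,\min\{q\Lambda,\ \sigma^2T\}}+BdqL\Big),\qquad\text{where }\sigma=\max_{t\le T}\sigma_t.
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:forecast} and fix $T$. We first show that for a universal constant $C$ and every $i\le q$,
\begin{equation}\label{eq:perlevel}
W_i\le C\big(\sqrt{dL\Lambda_i}+dL\big).
\end{equation}
Since $W_i\le T$, we may assume $d\le T$. Take $\theta=(i,n,d)$ with $n=576+\lfloor\sqrt{\Lambda_i/(dL)}\rfloor$, so that $\log M_\theta=\O(L)$. Let $S=\{t\in I_i(T):\sqrt{dv_t}\le2\tau_i\}$ and $S'=I_i(T)\setminus S$.

For $t\in S'$ we have $w_tv_t=\sqrt{dv_t}/(nd)>2\tau_i/(nd)$. Since $f_\star$ passes the test~\eqref{eq:test} at time $T$,
\[
2\tau_i|S'|\le nd\beta_T.
\]
On $S$ the weight equals $1/(2n\tau_i)$. For $t\in S$, any $f,f'\in\G_t$ satisfy~\eqref{eq:test} at time $t-1$, and $\beta_{t-1}\le\beta_T$. Thus
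\[
\sum_{s\in S,\ s<t}(f(z_s)-f'(z_s))^2\le2\sum_{s\in S,\ s<t}\big[(f(z_s)-m_s)^2+(f'(z_s)-m_s)^2\big]\le8n\tau_i\beta_T.
\]
As $\omega_t>\tau_i$, Lemma~\ref{lem:count} applies with $p=2$ and gives $2\tau_i|S|\le d+16nd\beta_T$. We add the two counts, and use $n\beta_T\ge1$ and Lemma~\ref{lem:forecast}:
\[
W_i\le18nd\beta_T\le18nd\log M_\theta+\frac{144}{n}\,(2W_i+4\Lambda_i+2L).
\]
Since $n\ge576$, this rearranges to $W_i\le36nd\log M_\theta+1152\Lambda_i/n+L$. Our choice of $n$ now gives~\eqref{eq:perlevel}.

By Cauchy--Schwarz, $\sum_{i\le q}\sqrt{\Lambda_i}\le\sqrt{q\Lambda}$. Together with~\eqref{eq:levels} and~\eqref{eq:perlevel}, this proves the bound with $q\Lambda$.

For the bound with $\sigma^2T$ we may assume $\sigma>0$, since otherwise $\Lambda=0$. Substitute $\Lambda_i\le\sigma^2W_i/(2\tau_i)$ in~\eqref{eq:perlevel} and solve for $W_i$ to get $W_i=\O(\sigma^2dL/\tau_i+dL)$. Use this on the levels with $\tau_i\ge\sigma\sqrt{dL/T}$, and use $W_i\le2\tau_iT$ on the others. The two geometric series each sum to $\O(\sigma\sqrt{dLT})$, and the remaining terms sum to $\O(dqL)$.
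\end{proof}

The bound with $q\Lambda$ improves the leading term of Theorem~\ref{thm:main} by a factor of $\sqrt d$. The bound with $\sigma^2T$ recovers the rates of~\cite[Theorems~4.5 and~5.6]{pacchiano}, without requiring the variances to be known or equal.

\section{Conclusion}

Second order regret bounds under mean realizability follow from sign bets, Ville's inequality and a pigeonhole count. Because candidates are discarded according to capital, the learner never needs to know the radius of its confidence set, and so never needs to estimate a variance. Betting through an averaged forecast yields the $\sqrt{d\Lambda}$ dependence anticipated in~\cite{pacchiano}. We leave open whether the least squares algorithm of that paper attains this rate, and whether an oracle-efficient algorithm can.

\appendix

\section{Supporting Results}

\begin{lemma}[Ville's inequality~\cite{ville}]\label{lem:ville}
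For each $s\ge1$ let $Y_s\ge0$ be $\HH_{s+1}$-measurable with $\EE_s[Y_s]\le1$. For any $M>1$, the probability that $\prod_{s\le t}Y_s\ge M$ for some $t$ is at most $1/M$.
\end{lemma}

\begin{proof}
Stop the product when it first reaches $M$ or more. The stopped process is a nonnegative supermartingale started at $1$. Apply Markov's inequality at time $t$ and let $t\to\infty$.
\end{proof}

The lemma also covers products over the rounds of one level. The level of round $s$ is $\HH_s$-measurable, so we may set $Y_s=1$ on all other rounds. We will also use
\begin{equation}\label{eq:recip}
\frac1{1+x}=1-x+\frac{x^2}{1+x}\le1-x+2x^2\qquad\text{for }x\ge-\tfrac12.
\end{equation}

\section{Proofs of Section~\ref{sec:sign}}\label{app:sign}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Fix $f$, $i$ and $n$, and let $\Delta_s=f_\star(z_s)-f(z_s)$. The factors of $K_t^{i,n}(f_\star,f)$ are $1-\sgn(\Delta_s)\xi_s/n$. They have conditional mean $1$, so Lemma~\ref{lem:ville} applies to this capital.

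The factors of $K_t^{i,n}(f,f_\star)$ are $1+X_s$, where $X_s=(|\Delta_s|+\sgn(\Delta_s)\xi_s)/n\ge-1/2$. By~\eqref{eq:recip} and $2|\Delta_s|/n\le1/2$,
\[
\EE_s\Big[\frac1{1+X_s}\Big]\le1-\frac{|\Delta_s|}n+\frac{2(\Delta_s^2+\sigma_s^2)}{n^2}\le\exp\Big(-\frac{|\Delta_s|}{2n}+\frac{2\sigma_s^2}{n^2}\Big).
\]
Hence Lemma~\ref{lem:ville} also applies to
\[
N_t^{i,n}(f)=\frac1{K_t^{i,n}(f,f_\star)}\exp\Bigg(\sum_{s\in I_i(t)}\Big(\frac{|\Delta_s|}{2n}-\frac{2\sigma_s^2}{n^2}\Big)\Bigg).
\]
By a union bound, $K_t^{i,n}(f_\star,f)<M_{i,n}$ and $N_t^{i,n}(f)<M_{i,n}$ for all $t,f,i,n$, except with probability at most $\sum_{i,n}2|\F|/M_{i,n}=2\delta\sum_{n\ge4}n^{-2}<\delta$.

The first family of inequalities says that $f_\star$ is never discarded. If $f\in\G_{t+1}$, then $K_t^{i,n}(f,f_\star)<M_{i,n}$, so by the second family the exponential in $N_t^{i,n}(f)$ is less than $M_{i,n}^2$. Take logarithms and multiply by $2n$.
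\end{proof}

\section{Proofs of Section~\ref{sec:sqrt}}\label{app:forecast}

\begin{proof}[Proof of Lemma~\ref{lem:forecast}]
Fix $\theta=(i,n,D)$. For a round $s$ of level $i$ and $f\in\G_s$, let $u_s(f)=f(z_s)-m_s$. Since $m_s$ is an average over $\G_s$, we have $|u_s(f)|\le2\tau_i$ and $|m_s-r_s|\le\rho_s\le2$. Factoring the difference of squares gives
\[
|X_s(f)|\le2\rho_sw_s|u_s(f)|\le4/n\le1/2.
\]
In particular all capitals are positive.

\emph{A deterministic lower bound on capital.} Under the distribution that defines $m_s$ and $v_s$, the mean of $X_s(f)$ is $w_sv_s$. The mean of $X_s(f)^2$ is at most $4\rho_s^2w_s^2v_s\le4\rho_s^2/(n^2D)$. By~\eqref{eq:recip},
\[
\sum_{f\in\G_s}\frac1{K_s(f)}\le\exp\Big(-w_sv_s+\frac{8\rho_s^2}{n^2D}\Big)\sum_{f\in\G_s}\frac1{K_{s-1}(f)}.
\]
The sum of reciprocal capitals starts at $|\F|$, and can only decrease when candidates are discarded. Capitals do not change on other levels. So for every $f\in\G_t$,
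\begin{equation}\label{eq:lower}
-\log K_t(f)\le\log|\F|-\sum_{s\in I_i(t)}w_sv_s+\frac8{n^2D}\sum_{s\in I_i(t)}\rho_s^2.
\end{equation}

\emph{An upper bound on the capital against $f_\star$.} Consider a round $s$ of level $i$ with $f_\star\in\G_s$. This condition is $\HH_s$-measurable, as are $w_s$ and $m_s$. We have $X_s(f_\star)=-w_su_s(f_\star)^2-2w_su_s(f_\star)\xi_s$, so
\[
Y_s=(1+X_s(f_\star))\exp\big(w_su_s(f_\star)^2\big)
\]
satisfies $\EE_s[Y_s]\le1$, because $(1-x)e^x\le1$. Set $Y_s=1$ on all other rounds, and apply Lemma~\ref{lem:ville} with threshold $M_\theta/|\F|$. Except with probability $\sum_\theta|\F|/M_\theta<\delta/2$, for every $\theta$ and every $t$ with $f_\star\in\G_t$,
\begin{equation}\label{eq:upper}
\log K_t(f_\star)+\sum_{s\in I_i(t)}w_su_s(f_\star)^2\le\log M_\theta-\log|\F|.
\end{equation}
The sum of~\eqref{eq:lower} and~\eqref{eq:upper} is exactly the test~\eqref{eq:test} for $f_\star$. Thus $f_\star\in\G_t$ implies $f_\star\in\G_{t+1}$, and $f_\star$ is never discarded.

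\emph{The residuals.} Since $e^x\le1+2x$ on $[0,1]$, we have $\EE_s[\exp(\xi_s^2-2\sigma_s^2)]\le1$. Apply Lemma~\ref{lem:ville} on each level $i$ with threshold $2^{i+1}/\delta$. Except with probability $\delta/2$, for all $T\ge2$ and $i\le q$,
\[
\sum_{t\in I_i(T)}\xi_t^2\le2\Lambda_i+\log(2^{i+1}/\delta)\le2\Lambda_i+L.
\]
Finally, $f_\star\in\G_t$ implies $\rho_t\le\omega_t+|\xi_t|$, and so $\rho_t^2\le2\omega_t+2\xi_t^2$. Summing over $I_i(T)$ completes the proof.
\end{proof}

\section{Eluder Lemma}\label{app:eluder}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Start with $N=\lfloor\beta/\tau^p\rfloor+1$ empty lists, and insert the points $z_t$, $t\in S$, in order of time. When $z_t$ arrives, take its pair $f,f'$. The sum of $|f-f'|^p$ over all points inserted so far is at most $\beta<N\tau^p$. So on some list the $\ell_p$ norm of $f-f'$ is less than $\tau$, and since $p\le2$, so is its $\ell_2$ norm. Thus $z_t$ is $\tau$-independent of that list, and we append it there. By the definition of the eluder dimension no list grows longer than $\delud(\F,\tau)$. Hence $|S|\le N\,\delud(\F,\tau)$.
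\end{proof}

\end{document}
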